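\documentclass[pra,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{rem}[definition]{Remark}

\def\hil{{\mathcal H}}
\def\kil{{\mathcal K}}
\def\St{{\mathcal S}}
\def\bC{\mathbb{C}}
\def\bN{\mathbb{N}}
\def\ac{\mathbb{A}}
\def\ep{\varepsilon}
\def\rho{\varrho}
\def\e{\mathrm{e}}
\def\E{\mathrm{E}}
\def\sli{\mathrm{s}}
\def\cli{\mathrm{c}}
\def\dli{\mathrm{d}}
\def\on{^{\otimes n}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

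\title{On the limits of the equality cases in quantum state discrimination\\ with composite hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\centerline{\textbf{Abstract}}
\vspace{.3cm}

In the i.i.d.~discrimination of two sets of quantum states, the Stein, Chernoff and direct exponents are bounded by those of the least distinguishable pair. Mosonyi, Szil\'agyi and Weiner proved that this bound is attained for finite sets of pure states, and for finite sets that commute with each other, but not in general. We study, for finite-dimensional systems, how far these equality theorems can be extended.

Call two states weakly commuting if the intersection of their supports is spanned by common eigenvectors. We prove equality whenever each hypothesis is a finite set of pairwise weakly commuting states, for instance, of arbitrary normalized projections. Conversely, this condition is necessary if a finite set is to give equality against every state even after arbitrary classical side information is attached to its members. For finite hypotheses, we also find all lists of spectra, and all patterns of commutation relations, that force equality for all the exponents in every finite dimension. We exhibit three qubit states for which the Chernoff exponent is strictly below the worst pairwise one, contrary to what earlier numerical experiments suggested. Finally, we show that a compact set of pure states gives equality for all the exponents against every state if and only if it is complete pluripolar. For a proper subset of the Bloch sphere, this means zero logarithmic capacity.
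\end{abstract}

\maketitle

\section{Introduction}

A basic task of quantum statistics is to decide from $n$ copies of a system whether its state lies in a set $R$ (\textit{null hypothesis}) or in a set $S$ (\textit{alternative hypothesis}). Here $R$ and $S$ are subsets of the set $\St(\hil)$ of density operators on a Hilbert space $\hil$, which will always be finite-dimensional. A decision rule is given by a \textit{test} $0\le T_n\le I$ on $\hil\on$, and it is judged by the error probabilities
\begin{align*}
\alpha_n(R|T_n)&:=\sup_{\rho\in R}\Tr\rho\on(I-T_n), & &\text{(type I)},\\
\beta_n(S|T_n)&:=\sup_{\sigma\in S}\Tr\sigma\on T_n, & &\text{(type II)}.
\end{align*}
Their optimal decay is described by the Stein exponent $\sli(R\|S)$, the Chernoff exponent $\cli(R\|S)$ and the direct exponents $\dli_r(R\|S)$, $r>0$, whose definitions we recall in Section \ref{sec:exponents}.

For two single states, each such exponent $\e$ is equal to an explicit divergence $\E$. A test for two sets is also a test for every pair of their elements, and therefore
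\begin{align}\label{main ineq}
\e(R\|S)\le\E(R\|S):=\inf_{\rho\in R,\,\sigma\in S}\E(\rho\|\sigma).
\end{align}
Equality in \eqref{main ineq} gives a single-copy formula for the composite exponent. For finite $R$ and $S$, it is known in the following cases:
\begin{itemize}
\item for all the exponents, if every $\rho\in R$ commutes with every $\sigma\in S$ (the \textit{semi-classical case}), or if all the states are pure (the \textit{pure state case}), by the work of Mosonyi, Szil\'agyi and Weiner \cite[Sec.~IV B]{MSW};
\item for the direct exponents, if within each hypothesis the supports of any two states intersect only in $\{0\}$, by an extension of the pure state case due to Frenkel, Mosonyi, Vrana and Weiner \cite[App.~E]{FMVW};
\item for the Stein exponent if $|S|=1$ \cite{Sanov,Notzel}, and for the Chernoff exponent if one hypothesis is a single pure state \cite{AM}, as well as in some further special cases \cite{Sz}.
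\end{itemize}
Strict inequality was first observed for hypotheses of continuum cardinality \cite{HMH,BBH}; see also \cite{HF}. Examples with one null state and two alternatives were then constructed for every exponent in \cite[Sec.~IV A]{MSW}. That paper contains a qubit example for the Stein exponent, and it reports numerical experiments suggesting that dimension at least three is needed for the Chernoff exponent.

The equality theorems of \cite{MSW} restrict the spectra of the states, their commutation relations, and their number. Our aim is to find out how much each of these restrictions can be relaxed. We do not attempt to decide equality for an individual pair $(R,S)$. Instead, we ask which structural assumptions guarantee it, and in each setting we prove an equality theorem together with counterexamples for all the cases that it leaves out.

Section \ref{sec:prelim} collects the tools. The main one is a recent result of Cheng and Liu \cite{CL}, by which the optimal error probability agrees with a harmonic mean expression up to a constant factor. It allows us to combine tests with the help of operators that are not positive.

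In Section \ref{sec:finite} we call two states \textit{weakly commuting} if the intersection of their supports is spanned by common eigenvectors. We prove that \eqref{main ineq} is an equality for all the exponents if each hypothesis is a finite set of pairwise weakly commuting states. This contains the classical case, the pure state case and its extension in \cite{FMVW}. It also covers normalized projections of any rank and in any relative position. Theorem \ref{thm:char} shows that the condition is the best possible: a finite set satisfies it if and only if it gives equality against every state whatever classical side information is attached to its members. The method behind the converse also gives a qubit example with strict inequality for the Chernoff exponent (Theorem \ref{thm:qubit}), which can be checked by hand.

In Section \ref{sec:optimal} we obtain the optimal forms of the pure state and the semi-classical theorems for finite hypotheses, with no side information involved. Prescribed spectra force equality for all the exponents, in every dimension, exactly when each hypothesis consists of normalized projections and at most one further state, whose non-zero eigenvalues are no smaller than the eigenvalues of the others (Theorem \ref{thm:spectra}). Prescribed commutation relations force it exactly when every state is required to commute either with the whole of its own hypothesis or with the whole of the opposite one (Theorem \ref{thm:graph}).

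In Section \ref{sec:pure} we drop the finiteness assumption from the pure state theorem. A compact set of pure states gives equality for all the exponents against every state if and only if it is \textit{complete pluripolar} (Theorem \ref{thm:pure}). Thus, equality holds for every complex algebraic set of pure states, while it fails already for a middle-third Cantor set on the Bloch sphere.

\section{Background and preliminary results}
\label{sec:prelim}

\subsection{Achievable exponents}
\label{sec:exponents}

All sets of states are assumed to be non-empty. For a positive semi-definite (PSD) operator $A$, powers and logarithms are taken on its support, so that $A^0$ is the support projection. Inner products are linear in the second variable, and $[n]:=\{1,\ldots,n\}$. We write $x_n\le e^{o(n)}$ if $\limsup_n\frac1n\log x_n\le 0$.

\begin{definition}
A pair $(r,r')\in[0,+\infty)^2$ is \emph{achievable} for $R$ vs.~$S$ if some sequence of tests satisfies
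\begin{align*}
e^{nr'}\alpha_n(R|T_n)+e^{nr}\beta_n(S|T_n)\le e^{o(n)}.
\end{align*}
The set of these pairs is denoted by $\ac(R\|S)$. Non-negative rates $(r_1,\ldots,r_k;r')$ are \emph{jointly achievable} for $R$ vs.~$\sigma_1,\ldots,\sigma_k$ if some sequence of tests satisfies
\begin{align*}
e^{nr'}\alpha_n(R|T_n)+\sum_{j=1}^k e^{nr_j}\beta_n(\sigma_j|T_n)\le e^{o(n)}.
\end{align*}
\end{definition}

For $r_1=\ldots=r_k$ the second notion reduces to the first. The set $\ac(R\|S)$ is closed, contains the coordinate axes, and is stable under decreasing the coordinates. Exchanging the hypotheses exchanges the coordinates; see \cite[Sec.~II C]{MSW}. The exponents are
\begin{align*}
\dli_r(R\|S)&:=\sup\{r':\,(r,r')\in\ac(R\|S)\},\qquad
\cli(R\|S):=\sup\{r:\,(r,r)\in\ac(R\|S)\},\\
\sli(R\|S)&:=\sup\Big\{\liminf_{n\to+\infty}-\tfrac1n\log\beta_n(S|T_n):\,\alpha_n(R|T_n)\to 0\Big\}.
\end{align*}
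For two single states, they are given by the following divergences $\E$ \cite{HP,ON,Aud,NSz,Hayashi,Nagaoka}:
\begin{align*}
\sli(\rho\|\sigma)&=D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)\quad\text{if }\rho^0\le\sigma^0,\text{ and }+\infty\text{ otherwise},\\
\cli(\rho\|\sigma)&=C(\rho\|\sigma):=-\inf_{0<\alpha<1}\log\Tr\rho^{\alpha}\sigma^{1-\alpha},\\
\dli_r(\rho\|\sigma)&=H_r(\rho\|\sigma):=\sup_{0<\alpha<1}\frac{(\alpha-1)r-\log\Tr\rho^{\alpha}\sigma^{1-\alpha}}{\alpha}.
\end{align*}

It will be convenient to treat the two hypotheses one at a time.

\begin{definition}
A set $S\subseteq\St(\hil)$ is \emph{decomposable} if $\ac(R\|S)=\bigcap_{\sigma\in S}\ac(R\|\sigma)$ for every set $R$ of states on any finite-dimensional Hilbert space containing $\hil$.
\end{definition}

The Stein exponent is brought into this framework by a standard blocking argument.

\begin{lemma}\label{lemma:blocking}
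If $0<r<\sli(R\|S)$, then there exist $r'>0$ and neighbourhoods $R'$ of $R$ and $S'$ of $S$ in $\St(\hil)$ such that $(r,r')\in\ac(R'\|S')$.
\end{lemma}
\begin{proof}
Choose $\tilde r\in(r,\sli(R\|S))$ and $\ep\in(0,1/2)$ with $(1-2\ep)\tilde r>r$. For some $m$ with $(1-2\ep)\tilde r-m^{-1}\log 2\ge r$, there is a test $T$ with $\alpha_m(R|T)<\ep$ and $\beta_m(S|T)<e^{-m\tilde r}$. By uniform continuity, these bounds persist on suitable neighbourhoods $R',S'$. Apply $T$ to $l=\lfloor n/m\rfloor$ disjoint blocks, and accept the null hypothesis if at least $(1-2\ep)l$ blocks accept it. The type I error is at most $e^{-2\ep^2l}$ by Hoeffding's inequality, and the type II error is at most $2^le^{-m\tilde r(1-2\ep)l}\le e^{-mlr}$.
\end{proof}

\begin{cor}\label{cor:exponents}
\begin{enumerate}
\item If $S$ is compact and decomposable, then $\e(R\|S)=\inf_{\sigma\in S}\e(R\|\sigma)$ and $\e(S\|R)=\inf_{\sigma\in S}\e(\sigma\|R)$ for every $R$ and every exponent $\e$.
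\item For compact $R$ and $S$, equality holds in \eqref{main ineq} for all the exponents if and only if
\begin{align}\label{region equality}
\ac(R\|S)=\bigcap_{\rho\in R,\,\sigma\in S}\ac(\rho\|\sigma).
\end{align}
In particular, it holds if both sets are decomposable.
\end{enumerate}
\end{cor}
\begin{proof}
The claims about $\cli$ and $\dli_r$ follow from the listed properties of $\ac$, which also show that the direct exponents determine $\ac$. For the Stein exponent in (i), let $0<r<\inf_{\sigma}\sli(R\|\sigma)$. By Lemma \ref{lemma:blocking} and compactness, a single $r'>0$ satisfies $(r,r')\in\ac(R\|\sigma)$ for all $\sigma\in S$. Hence $(r,r')\in\ac(R\|S)$, and $\sli(R\|S)\ge r$. The same argument applies to $\sli(S\|R)$, and to (ii) by the compactness of $R\times S$. If both sets are decomposable, then \eqref{region equality} follows by decomposing one after the other.
\end{proof}

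\subsection{A harmonic mean expression for the error probability}

Throughout the paper, $f(x):=x/(1+x)$. For a PSD operator $B$ and a vector $y$, completing the square gives
\begin{align}\label{variational}
\ip{y}{f(B)y}=\min_x\left\{\ip{x}{Bx}+\norm{y-x}^2\right\},
\end{align}
with the minimum attained at $x=(I+B)^{-1}y$. In particular, $f$ is operator monotone. Let $A=\sum_aaP_a$ and $B=\sum_bbQ_b$ be spectral decompositions of PSD operators, with the sums running over the non-zero eigenvalues, and put
\begin{align}
P_e(A,B)&:=\min_{0\le T\le I}\{\Tr A(I-T)+\Tr BT\},\nonumber\\
N(A,B)&:=\sum_{a,b}\frac{ab}{a+b}\Tr P_aQ_b=\sum_aa\Tr P_af(B/a).\label{N def}
\end{align}
Note that $N$ is symmetric in its arguments.

\begin{lemma}\label{lemma:harmonic}
For all PSD operators $A,B$, we have $N(A,B)\le P_e(A,B)\le 4N(A,B)$.
\end{lemma}

The lower bound is essentially that of \cite{NSz}. The upper bound is due to Cheng and Liu \cite[Theorem 4.2]{CL}, even with the constant $2$. To keep the paper self-contained, we prove the version above in Appendix \ref{sec:app}.

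Let $R_n$ denote the convex hull of $\{\rho\on:\,\rho\in R\}$, and define $S_n$ in the same way.

\begin{lemma}\label{lemma:criterion}
\begin{enumerate}
\item $(r,r')\in\ac(R\|S)$ if and only if $\sup_{\bar\rho\in R_n,\,\bar\sigma\in S_n}N(e^{nr'}\bar\rho,e^{nr}\bar\sigma)\le e^{o(n)}$.
\item $(r_1,\ldots,r_k;r')$ is jointly achievable if and only if $\sup_{\bar\rho\in R_n}N\big(e^{nr'}\bar\rho,\sum_je^{nr_j}\sigma_j\on\big)\le e^{o(n)}$.
\item If $(r,r')\in\ac(R\|S)$ and $\ep>0$, then there is a constant $\kappa$ such that
\begin{align*}
N(e^{nr'}\bar\rho,\,e^{nr}\,Y\otimes\bar\sigma)\le\kappa\max\{1,\Tr Y\}\,e^{n\ep+|\Lambda|(r+r')}
\end{align*}
for all $n$, all $\bar\rho\in R_n$, all $\Lambda\subseteq[n]$, all PSD operators $Y$ on the sites in $\Lambda$, and all $\bar\sigma\in S_{n-|\Lambda|}$ on the remaining sites.
\end{enumerate}
\end{lemma}
\begin{proof}
By the minimax theorem, $\min_T\{e^{nr'}\alpha_n(R|T)+e^{nr}\beta_n(S|T)\}=\sup_{\bar\rho,\bar\sigma}P_e(e^{nr'}\bar\rho,e^{nr}\bar\sigma)$. Hence (i) follows from Lemma \ref{lemma:harmonic}, and so does (ii). For (iii), take tests with $e^{mr'}\alpha_m(R|T_m)+e^{mr}\beta_m(S|T_m)\le\kappa e^{m\ep}$ for all $m\ge0$. Use $N\le P_e$ with the test that ignores $\Lambda$ and applies $T_{n-|\Lambda|}$ to the other sites.
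\end{proof}

\section{Finite hypotheses}
\label{sec:finite}

\subsection{Weakly commuting states: Equality holds}

If the supports of $\tau_1,\ldots,\tau_k$ have no common non-zero vector, then the identity can be written as $\sum_iZ_i$ with $\tau_iZ_i=0$. If the $Z_i$ were positive, they would form a measurement that rules out one of the states with certainty, at the cost of a single copy. Such a measurement usually does not exist; think of two non-orthogonal pure states. However, \eqref{variational} does not require positivity.

\begin{lemma}\label{lemma:elimination}
Let $0\le\tau_1,\ldots,\tau_k\le I$ be operators on $\kil$ with $\bigcap_j\supp\tau_j=\{0\}$. There is a constant $\kappa$ such that for all PSD operators $B_1,\ldots,B_k$ on any finite-dimensional Hilbert space,
\begin{align*}
f\Big(\sum_{j}\tau_j\otimes B_j\Big)\le\kappa\sum_{i}I\otimes f\Big(\sum_{j\ne i}B_j\Big).
\end{align*}
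\end{lemma}
\begin{proof}
The kernels of the $\tau_i$ span $\kil$, so there are operators $Z_i$ with $\tau_iZ_i=0$ and $\sum_iZ_i=I$. Let $\kappa:=k\max_i\norm{Z_i}^2$, $B^{(i)}:=\sum_{j\ne i}B_j$, and $X_i:=(I+B^{(i)})^{-1}$. For a vector $y$, put $x:=\sum_i(Z_i\otimes X_i)y$, so that $y-x=\sum_i(Z_i\otimes(I-X_i))y$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big\langle x,\sum_j(\tau_j\otimes B_j)x\Big\rangle
&\le k\sum_i\sum_{j\ne i}\ip{y}{(Z_i^*\tau_jZ_i\otimes X_iB_jX_i)y}
\le\kappa\sum_i\ip{y}{(I\otimes X_iB^{(i)}X_i)y},\\
\norm{y-x}^2&\le\kappa\sum_i\ip{y}{(I\otimes(I-X_i)^2)y}.
\end{align*}
Since $X_iB^{(i)}X_i+(I-X_i)^2=f(B^{(i)})$, the claim follows from \eqref{variational}.
\end{proof}

This already reduces an arbitrary finite hypothesis to its subsets with intersecting supports.

\begin{cor}
For every $R$ and every finite $S$, we have $\ac(R\|S)=\bigcap_{S'}\ac(R\|S')$, where $S'$ runs over the non-empty subsets of $S$ with $\bigcap_{\sigma\in S'}\supp\sigma\ne\{0\}$.
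\end{cor}
\begin{proof}
Let $S=\{\sigma_1,\ldots,\sigma_k\}$. We may assume that $\bigcap_j\supp\sigma_j=\{0\}$. By Lemma \ref{lemma:elimination} and \eqref{N def},
\begin{align*}
N\Big(A,e^{nr}\sum_j\sigma_j\on\Big)\le\kappa\sum_iN\Big(A,e^{nr}I\otimes\sum_{j\ne i}\sigma_j^{\otimes(n-1)}\Big)
\end{align*}
for every PSD operator $A$. Lemma \ref{lemma:criterion} gives $\ac(R\|S)=\bigcap_i\ac(R\|S\setminus\{\sigma_i\})$, and we conclude by induction on $k$.
\end{proof}

\begin{definition}
Two states $\sigma,\sigma'$ \emph{commute weakly} if $\supp\sigma\cap\supp\sigma'$ is spanned by common eigenvectors of $\sigma$ and $\sigma'$. Equivalently, this subspace is invariant under both states, and their restrictions to it commute.
\end{definition}

Commuting states commute weakly, and so do states whose supports intersect in $\{0\}$. The same is true for any two \textit{flat} states, i.e., states of the form $P/\Tr P$ with a projection $P$.

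For $\Lambda\subseteq[n]$, let $\sigma^{n,\Lambda}$ be the operator obtained from $\sigma\on$ by replacing the factors in $\Lambda$ with $I$.

\begin{prop}\label{prop:subadditive}
Let $\sigma_1,\ldots,\sigma_k\in\St(\hil)$ be pairwise weakly commuting. There is a constant $\kappa$ such that for all $n\ge 0$ and all $w_1,\ldots,w_k\ge 0$,
\begin{align}\label{subadditive}
f\Big(\sum_jw_j\sigma_j\on\Big)\le\kappa\sum_j\ \sum_{\Lambda\subseteq[n],\,|\Lambda|<k}f\big(w_j\sigma_j^{n,\Lambda}\big).
\end{align}
\end{prop}
\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Let $k\ge2$, $V_j:=\supp\sigma_j$, and $V:=\bigcap_jV_j$. For each $j$, the subspace $V=\bigcap_{i\ne j}(V_i\cap V_j)$ is invariant under $\sigma_j$, and the restrictions of the states to $V$ commute pairwise. Hence $V$ has an orthonormal basis $(e_x)_x$ with $\sigma_je_x=p_j(x)e_x$. The supports of the restrictions $\tau_j:=\sigma_j|_{V^{\perp}}$ have no common non-zero vector.

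We decompose $\hil\on$ according to the first site that lies in $V^{\perp}$:
\begin{align*}
\hil\on=V\on\oplus\bigoplus_{l=1}^n\ \bigoplus_{x_1,\ldots,x_{l-1}}e_{x_1}\otimes\ldots\otimes e_{x_{l-1}}\otimes V^{\perp}\otimes\hil^{\otimes(n-l)}.
\end{align*}
All the operators in \eqref{subadditive} are block diagonal in this decomposition, so we may treat the blocks separately. On $V\on$ they commute, and the terms with $\Lambda=\emptyset$ suffice, because $f$ is subadditive on $[0,+\infty)$.

On the block labelled by $l$ and $x_1,\ldots,x_{l-1}$, put $w_j':=w_jp_j(x_1)\cdots p_j(x_{l-1})$. By Lemma \ref{lemma:elimination} and the induction hypothesis, the left-hand side of \eqref{subadditive} is
\begin{align*}
f\Big(\sum_j\tau_j\otimes w_j'\sigma_j^{\otimes(n-l)}\Big)
\le\kappa_0\sum_iI\otimes f\Big(\sum_{j\ne i}w_j'\sigma_j^{\otimes(n-l)}\Big)
\le\kappa_1\sum_j\ \sum_{\Lambda'\subseteq[n-l],\,|\Lambda'|<k-1}I\otimes f\big(w_j'\sigma_j^{n-l,\Lambda'}\big),
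\end{align*}
where $\kappa_0,\kappa_1$ depend only on the states. Each term in the last sum is the block of $f(w_j\sigma_j^{n,\Lambda})$ with $\Lambda=\{l\}\cup(l+\Lambda')$. Thus \eqref{subadditive} holds with $\kappa=\max\{1,\kappa_1\}$.
\end{proof}

\begin{cor}\label{cor:weak}
Let $\sigma_1,\ldots,\sigma_k$ be pairwise weakly commuting, and let $R$ be arbitrary. If $(r_j,r')\in\ac(R\|\sigma_j)$ for every $j$, then $(r_1,\ldots,r_k;r')$ is jointly achievable. In particular, $\{\sigma_1,\ldots,\sigma_k\}$ is decomposable. If both $R$ and $S$ are finite sets of pairwise weakly commuting states, then $\e(R\|S)=\E(R\|S)$ for all the exponents.
\end{cor}
\begin{proof}
Using \eqref{N def}, and \eqref{subadditive} with $w_j=e^{nr_j}/a$, we get
\begin{align*}
N\Big(e^{nr'}\bar\rho,\sum_je^{nr_j}\sigma_j\on\Big)\le\kappa\sum_j\sum_{|\Lambda|<k}N\big(e^{nr'}\bar\rho,e^{nr_j}\sigma_j^{n,\Lambda}\big).
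\end{align*}
There are at most $k(n+1)^{k-1}$ terms, and by Lemma \ref{lemma:criterion}(iii) they are at most $e^{o(n)}$, uniformly in $\Lambda$ and $\bar\rho\in R_n$. Lemma \ref{lemma:criterion}(ii) gives the first claim. Enlarging the Hilbert space does not affect weak commutativity, so the set is decomposable. The last claim follows from Corollary \ref{cor:exponents}.
\end{proof}

\subsection{Non-invariant common support: Equality may not hold}

The counterexamples in \cite{MSW} are obtained by bounding a sum of two tensor powers from below by their geometric mean. Here we need a different estimate. We truncate one and the same product vector with spectral projections of the two operators, and use the small difference of the results as a witness in \eqref{variational}.

\begin{lemma}\label{lemma:witness}
Let $A,B$ be PSD operators on $\kil$, and let $\psi\in\kil$ be such that $v:=A^0\psi$ is a unit vector in $\supp B$. Assume that
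\begin{align*}
\ip{v}{(\log A)v}>0,\qquad\ip{v}{(\log B)v}>0,\qquad\ip{\psi}{B^t\psi}<1\quad\text{for some }t>0.
\end{align*}
Then there is a $\theta\in(0,1)$ such that $\ip{\psi\on}{f(A\on+B\on)\psi\on}\ge\theta^{-n}/7$ for all large $n$.
\end{lemma}
\begin{proof}
The functions $u\mapsto\ip{v}{A^{-u}v}$ and $u\mapsto\ip{v}{B^{-u}v}$ are equal to $1$ at $u=0$, and have negative derivatives there. Fix $u\in(0,1)$ and $\theta<1$ such that both are at most $\theta$. Let $E_n$ and $F_n$ be the spectral projections of $A\on$ and $B\on$, respectively, corresponding to $[1,+\infty)$. We have $x^{-1}\le x^{-u}$ for $x\ge1$, and $1\le x^{-u}$ for $0<x<1$. Therefore
\begin{align*}
\big\|(A\on)^{-1/2}E_nv\on\big\|^2\le\theta^n,\qquad\big\|(I-E_n)v\on\big\|^2\le\theta^n,
\end{align*}
and the same holds for $B$ and $F_n$. Thus $y_n:=E_nv\on-F_nv\on$ satisfies $\norm{y_n}\le2\theta^{n/2}$, and for every vector $x$,
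\begin{align*}
|\ip{\psi\on}{y_n}|&\le|\ip{x}{E_nv\on}|+|\ip{x}{F_nv\on}|+|\ip{\psi\on-x}{y_n}|\\
&\le\theta^{n/2}\Big(\ip{x}{A\on x}^{1/2}+\ip{x}{B\on x}^{1/2}+2\|\psi\on-x\|\Big).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{variational},
\begin{align*}
|\ip{\psi\on}{y_n}|^2\le6\,\theta^n\ip{\psi\on}{f(A\on+B\on)\psi\on}.
\end{align*}
The left-hand side tends to $1$. Indeed, $E_n\le(A^0)\on$ gives $\ip{\psi\on}{E_nv\on}=\ip{v\on}{E_nv\on}\to1$, while $|\ip{\psi\on}{F_nv\on}|^2\le\|F_n\psi\on\|^2\le\ip{\psi}{B^t\psi}^n\to0$.
\end{proof}

\begin{prop}\label{prop:noninvariant}
Let $\sigma_1,\sigma_2\in\St(\hil)$, and let $P$ be the projection onto $V:=\supp\sigma_1\cap\supp\sigma_2$. Assume that a unit vector $v\in V$ is an eigenvector of $P\sigma_2^{-1}P$, but not of $\sigma_2$. Then there are a pure state $\rho\in\St(\hil)$ and rates with $(r_j,r')\in\ac(\rho\|\sigma_j)$, $j=1,2$, such that $(r_1,r_2;r')$ is not jointly achievable. If $\ip{v}{(\log\sigma_1)v}\ge\ip{v}{(\log\sigma_2)v}$, then one can take $r_1=r_2$.
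\end{prop}
\begin{proof}
Write $V_j:=\supp\sigma_j$, $\mu:=\ip{v}{\sigma_2^{-1}v}^{-1}$, and $z:=\mu\sigma_2^{-1}v$. Then $Pz=v$, so $z-v\in V_2\cap V^{\perp}$. A vector of $V_2$ is orthogonal to $\sigma_2^0(V_1^{\perp})$ exactly when it lies in $V$, whence $\sigma_2^0(V_1^{\perp})=V_2\cap V^{\perp}$. Choose $u\in V_1^{\perp}$ with $\sigma_2^0u=z-v$, and put $\psi:=v+u$. Then
\begin{align*}
\sigma_1^0\psi=v,\qquad\sigma_2^0\psi=z,\qquad\ip{\psi}{\sigma_2\psi}=\ip{z}{\sigma_2z}=\mu.
\end{align*}
Let $D_j:=-\ip{v}{(\log\sigma_j)v}\ge0$. Since $v$ is not an eigenvector of $\sigma_2$, the strict concavity of the logarithm gives $D_2<-\log\mu$. Choose $t_1>D_1$ and $t_2\in(D_2,-\log\mu)$, with $t_1=t_2$ if $D_1\le D_2$. Then $A:=e^{t_1}\sigma_1$, $B:=e^{t_2}\sigma_2$ and $\psi$ satisfy the assumptions of Lemma \ref{lemma:witness} with $t=1$.

Let $\rho:=\pr{\psi}/\norm{\psi}^2$, $r':=\log\norm{\psi}^2\ge 0$, and $r_j:=t_j+r'$. By \eqref{N def}, every PSD operator $X$ satisfies
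\begin{align*}
N(e^{nr'}\rho\on,e^{nr'}X)=\ip{\psi\on}{f(X)\psi\on}.
\end{align*}
For $X=A\on$ this is at most $\norm{v}^{2n}=1$, and for $X=B\on$ it is at most $\ip{\psi}{B\psi}^n\le1$. For $X=A\on+B\on$ it grows exponentially. The claim follows from Lemma \ref{lemma:criterion}.
\end{proof}

Applied to relative modular operators, Lemma \ref{lemma:witness} settles the question of the minimal dimension for the Chernoff exponent, left open at the end of \cite[Sec.~IV A]{MSW}.

\begin{theorem}\label{thm:qubit}
The qubit states
\begin{align*}
\rho:=\begin{pmatrix}10^{-3}&0\\0&1-10^{-3}\end{pmatrix},\qquad
\sigma_1:=\frac{1}{50}\begin{pmatrix}49&7\\7&1\end{pmatrix},\qquad
\sigma_2:=\begin{pmatrix}1-10^{-6}&0\\0&10^{-6}\end{pmatrix}
\end{align*}
satisfy $\cli(\rho\|\{\sigma_1,\sigma_2\})<\min\{C(\rho\|\sigma_1),C(\rho\|\sigma_2)\}$. Here $\sigma_1$ is pure, and $\sigma_2$ commutes with $\rho$.
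\end{theorem}
\begin{proof}
Let $p:=\Tr\rho\sigma_1=0.02096$. As $\sigma_1$ is pure, $C(\rho\|\sigma_1)=-\log p$. Moreover, $\Tr\rho^{2/3}\sigma_2^{1/3}<0.01+0.01<p$, so the minimum in the statement is $-\log p$.

Let $\kil$ be the space of $2\times2$ matrices with the Hilbert--Schmidt inner product, and let
\begin{align*}
A:\,X\mapsto\sigma_1X\rho^{-1},\qquad B:\,X\mapsto\sigma_2X\rho^{-1},\qquad\psi:=p^{-1/2}\rho^{1/2}.
\end{align*}
Then $B$ is invertible, $v=A^0\psi=p^{-1/2}\sigma_1\rho^{1/2}$ is a unit vector, and
\begin{align*}
\ip{\psi}{B^{1/3}\psi}&=p^{-1}\Tr\rho^{2/3}\sigma_2^{1/3}<1,\\
\ip{v}{(\log A)v}&=-p^{-1}\Tr\sigma_1\rho\log\rho>\frac{0.00098\cdot3\log10}{0.02096}>0.14\log10,\\
\ip{v}{(\log B)v}-\ip{v}{(\log A)v}&=\Tr\sigma_1\log\sigma_2=-0.12\log10+0.98\log(1-10^{-6})>-0.13\log10.
\end{align*}
Hence Lemma \ref{lemma:witness} applies. The operator $A\on+B\on$ acts as $X\mapsto(\sigma_1\on+\sigma_2\on)X(\rho\on)^{-1}$. Therefore \eqref{N def} gives, for all large $n$,
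\begin{align*}
P_e(\rho\on,\sigma_1\on+\sigma_2\on)\ge N(\rho\on,\sigma_1\on+\sigma_2\on)=p^n\ip{\psi\on}{f(A\on+B\on)\psi\on}\ge\frac17\Big(\frac{p}{\theta}\Big)^n.
\end{align*}
Thus $\cli(\rho\|\{\sigma_1,\sigma_2\})\le-\log p+\log\theta<-\log p$.
\end{proof}

\begin{rem}
The example is stable. If $\rho'\ge(1-\ep)\rho$ and $\sigma_j'\ge(1-\ep)\sigma_j$ are states, then $\cli(\rho'\|\{\sigma_1',\sigma_2'\})\le\cli(\rho\|\{\sigma_1,\sigma_2\})-\log(1-\ep)$. Since $C$ is lower semi-continuous, strict inequality holds on a non-empty open set of triples of invertible qubit states.
\end{rem}

\subsection{Classical side information: Weak commutativity is necessary}

\begin{theorem}\label{thm:char}
For $\sigma_1,\ldots,\sigma_k\in\St(\hil)$, the following are equivalent:
\begin{enumerate}
\item The states are pairwise weakly commuting.
\item For every $R\subseteq\St(\hil)$, all rates with $(r_j,r')\in\ac(R\|\sigma_j)$, $j\in[k]$, are jointly achievable.
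\item The same holds whenever $R$ is a single pure state.
\item For all commuting states $q_1,\ldots,q_k$ on any finite-dimensional $\kil$, the set $\{\sigma_j\otimes q_j\}_{j\in[k]}$ is decomposable.
\item For all such $q_1,\ldots,q_k$, and every $\omega\in\St(\hil\otimes\kil)$, we have $\cli(\omega\|\{\sigma_j\otimes q_j\}_{j\in[k]})=\min_jC(\omega\|\sigma_j\otimes q_j)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is Corollary \ref{cor:weak}. The same corollary gives (i)$\Rightarrow$(iv), since tensor products preserve weak commutativity, by $(V_1\otimes W_1)\cap(V_2\otimes W_2)=(V_1\cap V_2)\otimes(W_1\cap W_2)$. The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are clear.

(v)$\Rightarrow$(iii): Let $(r_j,r')\in\ac(\rho\|\sigma_j)$, $j\in[k]$. Put $r_0:=r'$, and fix $t>\max_{0\le j\le k}r_j$. On a space with orthonormal basis $|*\rangle,|0\rangle,\ldots,|k\rangle$, define
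\begin{align*}
q_j:=e^{r_j-t}\pr{*}+(1-e^{r_j-t})\pr{j},\qquad j=0,\ldots,k,
\end{align*}
and let $\omega:=\rho\otimes q_0$. For every non-empty $J\subseteq[k]$,
\begin{align*}
N\Big(e^{nt}\omega\on,e^{nt}\sum_{j\in J}(\sigma_j\otimes q_j)\on\Big)=N\Big(e^{nr'}\rho\on,\sum_{j\in J}e^{nr_j}\sigma_j\on\Big),
\end{align*}
because the arguments on the left are block diagonal in the classical labels, and $*\ldots*$ is the only block on which both are non-zero. By Lemma \ref{lemma:criterion}, the singletons $J$ give $C(\omega\|\sigma_j\otimes q_j)\ge t$ for all $j$. By (v) and the closedness of $\ac$, the pair $(t,t)$ is achievable in the composite problem. Now $J=[k]$ shows that the original rates are jointly achievable.

(iii)$\Rightarrow$(i): Suppose that $\sigma_1$ and $\sigma_2$ do not commute weakly. We may disregard the other states by giving them the rate $0$. Let $P$ be the projection onto $V:=\supp\sigma_1\cap\supp\sigma_2$. If $V$ is not invariant under one of the two states, say $\sigma_2$, then some eigenvector of $P\sigma_2^{-1}P$ in $V$ is not an eigenvector of $\sigma_2$. In this case Proposition \ref{prop:noninvariant} contradicts (iii).

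Otherwise, the restrictions $\tau_j:=\sigma_j|_V$ are positive definite and do not commute, and the geometric mean argument of \cite[Sec.~IV A]{MSW} applies. It is shown there that for non-commuting positive definite $\tau_1,\tau_2$, the operator $\log(\tau_1\#\tau_2)-\frac12(\log\tau_1+\log\tau_2)$ has a positive eigenvalue, where $\#$ is the operator geometric mean. A corresponding eigenvector defines a pure state $\rho$ with
\begin{align*}
D(\rho\|\tau_1\#\tau_2)<\tfrac12\big(D(\rho\|\sigma_1)+D(\rho\|\sigma_2)\big).
\end{align*}
Both $D(\rho\|\sigma_j)$ are positive, as $\dim V\ge2$. Choose $0<r_j<D(\rho\|\sigma_j)$ with $\bar r:=(r_1+r_2)/2>D(\rho\|\tau_1\#\tau_2)$. By Lemma \ref{lemma:blocking}, there is an $r'>0$ with $(r_j,r')\in\ac(\rho\|\sigma_j)$, $j=1,2$. The multiplicativity of $\#$ and the arithmetic-geometric mean inequality give
\begin{align*}
2e^{n\bar r}(\tau_1\#\tau_2)\on\le e^{nr_1}\sigma_1\on+e^{nr_2}\sigma_2\on.
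\end{align*}
Joint achievability would thus yield tests with $\alpha_n(\rho|T_n)\to0$ and $\Tr(\tau_1\#\tau_2)\on T_n\le e^{-n\bar r+o(n)}$. This contradicts Stein's lemma for $\rho$ and the normalization of $\tau_1\#\tau_2$.
\end{proof}

\section{Optimal forms of the equality theorems}
\label{sec:optimal}

\subsection{Prescribed spectra: Beyond the pure state case}

By the \textit{spectrum} of a state we mean the list of its non-zero eigenvalues with multiplicities. A spectrum is flat if its entries are all equal. We call a finite list of spectra \textit{admissible} if either all of them are flat, or exactly one is not flat and its smallest entry is at least as large as every entry of the others.

\begin{theorem}\label{thm:spectra}
Let two finite non-empty lists of spectra be given. The following are equivalent:
\begin{enumerate}
\item $\e(R\|S)=\E(R\|S)$ holds for all the exponents whenever $R=\{\rho_i\}_i$ and $S=\{\sigma_j\}_j$ are families of states, on a Hilbert space of any finite dimension, whose spectra form the first and the second list, respectively.
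\item Both lists are admissible.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i): By Corollary \ref{cor:exponents}, it suffices to show that states $\sigma_1,\ldots,\sigma_k$ with admissible spectra form a decomposable set. By the proof of Corollary \ref{cor:weak}, this follows once \eqref{subadditive} is known for equal weights $w_j=w$. Flat states are covered by Proposition \ref{prop:subadditive}. Hence, let $\sigma_1$ be the non-flat state and $\lambda$ its smallest non-zero eigenvalue, so that $\sigma_j\le\lambda I$ for $j\ge2$.

Assume first that $w\lambda^n\ge1$. Let $m:=\Tr\sigma_1^0$ and $\tilde\sigma:=\sigma_1^0/m$. Bound $w\sigma_1\on$ from above by $wm^n\tilde\sigma\on$, and use the monotonicity of $f$ together with Proposition \ref{prop:subadditive} for the flat states $\tilde\sigma,\sigma_2,\ldots,\sigma_k$. The non-zero eigenvalues of $w\sigma_1^{n,\Lambda}$ are at least $1$, and therefore
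\begin{align*}
f(wm^n\tilde\sigma^{n,\Lambda})\le(\sigma_1^{n,\Lambda})^0\le2f(w\sigma_1^{n,\Lambda}).
\end{align*}
This gives \eqref{subadditive}.

Assume next that $w\lambda^n<1$. Let $X:=w\sigma_1\on$ and $Y:=w\sum_{j\ge2}\sigma_j\on\le(k-1)I$. The choice $x=y-f(X)y$ in \eqref{variational} gives
\begin{align*}
f(X+Y)\le f(X)+2Y+2f(X)Yf(X)\le(2k-1)f(X)+4\sum_{j\ge2}f(w\sigma_j\on),
\end{align*}
where we used $f(X)^2\le f(X)$, and $s\le2f(s)$ for $s\in[0,1]$. Hence \eqref{subadditive} holds again.

(i)$\Rightarrow$(ii): We show that \eqref{region equality} can fail if one list is not admissible. By symmetry, we may assume that it is the second one. After relabelling, its second spectrum is not flat, and the largest entry $\lambda$ of its first spectrum exceeds the smallest entry of the second. (If there are two non-flat spectra, take as the second one that with the smaller minimum.)

Let $\sigma_2$ have the second spectrum. Choose a unit vector $v\in\supp\sigma_2$ that is not an eigenvector, but is so close to an eigenvector of the smallest non-zero eigenvalue that $\ip{v}{(\log\sigma_2)v}<\log\lambda$. Let $\sigma_1$ have the first spectrum, with $\sigma_1v=\lambda v$, and with the rest of its support orthogonal to $\supp\sigma_2$. The two supports intersect in $\bC v$. Proposition \ref{prop:noninvariant} gives a pure state $\rho$ and a pair
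\begin{align*}
(r,r')\in\big(\ac(\rho\|\sigma_1)\cap\ac(\rho\|\sigma_2)\big)\setminus\ac(\rho\|\{\sigma_1,\sigma_2\}).
\end{align*}
On a larger space, let $\rho_1:=w\rho\oplus\rho'$ have the first spectrum of the first list, where $w$ is one of its entries. If $B$ is supported on the $n$-th tensor power of the original space, then $N(w^{-n}e^{nr'}\rho_1\on,B)=N(e^{nr'}\rho\on,B)$. Hence $(r,r'-\log w)$ has the above property for $\rho_1$. Finally, place all the remaining states on new, mutually orthogonal subspaces. The new pairs are perfectly distinguishable, so \eqref{region equality} fails.
\end{proof}

\begin{rem}\label{rem:side information}
The side information cannot be omitted from Theorem \ref{thm:char}. On $\bC^4$, take $\sigma_1$ with spectrum $(2/3,1/3)$ and a flat $\sigma_2$ of rank $3$, such that their supports meet in a line that is not invariant under $\sigma_1$. The states do not commute weakly, but $\{\sigma_1,\sigma_2\}$ is decomposable by the proof above.
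\end{rem}

\subsection{Prescribed commutation relations: Beyond the semi-classical case}

Let $\Gamma$ be a finite graph whose vertex set is split into two non-empty sides, with edges allowed both within and between the sides. A \textit{realization} of $\Gamma$ assigns to the vertices states on some finite-dimensional Hilbert space, such that adjacent states commute. The states on the two sides form the hypotheses $R$ and $S$. The semi-classical case corresponds to the complete bipartite graph.

\begin{theorem}\label{thm:graph}
The following are equivalent:
\begin{enumerate}
\item Every realization of $\Gamma$ satisfies $\e(R\|S)=\E(R\|S)$ for all the exponents.
\item Every realization of $\Gamma$ satisfies $\cli(R\|S)=C(R\|S)$.
\item Each vertex is adjacent to all the other vertices on its own side, or to all the vertices on the opposite side.
\end{enumerate}
\end{theorem}
\begin{proof}
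The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii): Suppose that some vertex has a non-neighbour on each side. Since $\cli$ and $C$ are symmetric, we may assume that it lies on the side of $S$. Assign to it the state $\sigma_1$ of Theorem \ref{thm:qubit}. Assign $\sigma_2$ to its non-neighbour on the same side, and $\rho$ to its non-neighbour on the opposite side. The remaining vertices get pure states orthogonal to each other and to $\bC^2$. As $\rho$ and $\sigma_2$ commute, this is a realization, and $\cli(R\|S)\le\cli(\rho\|\{\sigma_1,\sigma_2\})<C(R\|S)$.

(iii)$\Rightarrow$(i): Partition $S$ into classes as follows. Each state that commutes with all of $S$ forms a class on its own. The remaining states, which commute with all of $R$, form one further class. The sums $\sum_{\sigma\in S'}\sigma\on$ over the different classes $S'$ commute with each other. Partition $R$ in the same way. Since $f$ is subadditive on commuting PSD operators, \eqref{N def} and the symmetry of $N$ give
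\begin{align*}
N\Big(e^{nr'}\sum_{\rho\in R}\rho\on,e^{nr}\sum_{\sigma\in S}\sigma\on\Big)\le\sum_{R',S'}N\Big(e^{nr'}\sum_{\rho\in R'}\rho\on,e^{nr}\sum_{\sigma\in S'}\sigma\on\Big),
\end{align*}
where $R',S'$ run over the classes. By Lemma \ref{lemma:harmonic}, $\ac(R\|S)=\bigcap_{R',S'}\ac(R'\|S')$. For each pair of classes, either both are singletons, or every state in $R'$ commutes with every state in $S'$. By the semi-classical theorem \cite[Sec.~IV B]{MSW} and Corollary \ref{cor:exponents}, the pair $(R',S')$ satisfies \eqref{region equality}. Hence so does $(R,S)$.
\end{proof}

\section{Infinitely many pure states}
\label{sec:pure}

In this section $K$ is a compact set of pure states on $\hil=\bC^d$. We identify it with the set of all unit vectors representing its elements, and write $\bC K$ for the cone generated by them.

\begin{definition}
The set $K$ is \emph{complete pluripolar} if it contains all the pure states, or if there is a plurisubharmonic function $u$ on $\hil$ such that $u(\lambda z)=u(z)+\log|\lambda|$ for all $\lambda\in\bC$, $z\in\hil$, and $\{u=-\infty\}=\bC K$.
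\end{definition}

This is the global notion of complete pluripolarity in the projective space, written in homogeneous coordinates.

\subsection{A decomposition of homogeneous polynomials}

We need the following classical facts \cite[Theorem 4.3.4, Lemma 2.7.4 and Theorem 5.5.1]{Hormander}:
\begin{itemize}
\item If a compact set $X\subseteq\bC^d$ is an intersection of sets $\{h\le0\}$, with $h$ plurisubharmonic on $\bC^d$, then it is polynomially convex. Consequently, every neighbourhood of $X$ contains a pseudoconvex open neighbourhood of $X$.
\item If a pseudoconvex open set is the union of two open sets $\Omega_0,\Omega_1$, then every holomorphic function on $\Omega_0\cap\Omega_1$ is of the form $h_0+h_1$, with $h_i$ holomorphic on $\Omega_i$.
\end{itemize}
In the next lemma we obtain estimates that are uniform in the degree by applying the open mapping theorem on the cone. This device is borrowed from the extension theorems for sections of line bundles in \cite{Bost,Randriam}. Let $K_{\eta}$ denote the set of unit vectors at distance less than $\eta$ from $K$.

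\begin{lemma}\label{lemma:cousin}
Let $K$ be complete pluripolar, and let $\ep,\eta,M>0$. There is a constant $\kappa$ with the following property. Every homogeneous polynomial $g$ of any degree $n$ with $|g|\le1$ on $K_{\eta}$ is a sum $g_0+g_1$ of homogeneous polynomials of degree $n$ such that
\begin{align*}
|g_0|\le\kappa e^{n\ep}\quad\text{on the unit sphere},\qquad|g_1|\le\kappa e^{n\ep-nM}\quad\text{on }K.
\end{align*}
\end{lemma}
\begin{proof}
If $K$ contains all the pure states, take $g_0=g$. Otherwise, let $u$ be as in the definition. It is bounded from above on the unit sphere, so after subtracting a constant we have $u(z)\le\log\norm{z}$. Consider the compact set
\begin{align*}
X:=\{z:\,\norm{z}\le1\}\cup\{z\in\bC K:\,\norm{z}\le e^M\}.
\end{align*}
It is the solution set of the plurisubharmonic inequalities
\begin{align*}
\log\norm{z}-M\le 0,\qquad(1-\delta)\log\norm{z}+\delta u(z)\le0,\quad0<\delta<1.
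\end{align*}
Indeed, these hold on $X$, while for $z\notin\bC K$ the value $u(z)$ is finite, and $\delta\searrow0$ gives $\norm{z}\le1$.

Let $W_0:=\{\norm{z}<e^{\ep}\}$ and $W_1:=\{z\ne0:\,z/\norm{z}\in K_{\eta}\}$. Choose a pseudoconvex open set $\Omega$ with $X\subseteq\Omega\subseteq W_0\cup W_1$, and put $\Omega_i:=\Omega\cap W_i$. The map $(h_0,h_1)\mapsto h_0+h_1$ is a continuous linear surjection between Fr\'echet spaces of holomorphic functions, so it is open. Hence there is a $\kappa$ such that every holomorphic function bounded by $1$ on $\Omega_0\cap\Omega_1$ has a decomposition with $|h_0|\le\kappa$ on the closed unit ball and $|h_1|\le\kappa$ on $e^MK$.

Since $|g|\le e^{n\ep}$ on $W_0\cap W_1$, we get $g=h_0+h_1$ on $\Omega_0\cap\Omega_1$, with these bounds multiplied by $e^{n\ep}$. Let $g_0$ be the homogeneous part of degree $n$ in the Taylor series of $h_0$ at $0$, and let $g_1:=g-g_0$. Cauchy's estimate gives the bound on $g_0$. For $\phi\in K$, the function $\lambda\mapsto h_1(\lambda\phi)$ is holomorphic on a neighbourhood of $\{0<|\lambda|\le e^M\}$, and it is equal to $\lambda^ng(\phi)-h_0(\lambda\phi)$ for $0<|\lambda|\le1$. Its $n$-th Laurent coefficient is therefore $g_1(\phi)$. Cauchy's estimate on $|\lambda|=e^M$ gives the bound on $g_1$.
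\end{proof}

Let $m_n\le(n+1)^d$ be the dimension of the symmetric subspace of $\hil\on$.

\begin{cor}\label{cor:projection}
In the setting of Lemma \ref{lemma:cousin}, let $\bar\sigma$ be a convex combination of states $\pr{\phi}\on$, $\phi\in K$, and let $\Pi$ be its spectral projection corresponding to $[e^{-2nM},1]$. Then every PSD operator $G$ satisfies
\begin{align*}
\Tr\Pi G\le4\kappa^2m_n^2e^{2n\ep}\sup_{\chi\in K_{\eta}}\ip{\chi\on}{G\chi\on}.
\end{align*}
\end{cor}
\begin{proof}
Symmetric vectors $\xi$ correspond bijectively to homogeneous polynomials $g(z)=\ip{\xi}{z\on}$, and $\norm{\xi}^2$ is $m_n$ times the average of $|g|^2$ over the unit sphere. If $|g|\le1$ on $K_{\eta}$, then Lemma \ref{lemma:cousin} gives $\xi=\xi_0+\xi_1$ with
\begin{align*}
\norm{\Pi\xi}\le\norm{\xi_0}+e^{nM}\ip{\xi_1}{\bar\sigma\xi_1}^{1/2}\le2\kappa\sqrt{m_n}\,e^{n\ep}.
\end{align*}
By homogeneity, $\norm{\Pi\xi}^2\le4\kappa^2m_ne^{2n\ep}\sup_{\chi\in K_{\eta}}|\ip{\xi}{\chi\on}|^2$ for every symmetric $\xi$. The claim follows by writing the compression of $G$ to the symmetric subspace as a sum of $m_n$ terms $\pr{\xi}$.
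\end{proof}

\subsection{Compact sets of pure states: Equality under complete pluripolarity}

\begin{theorem}\label{thm:pure}
For a compact set $K$ of pure states on $\hil$, the following are equivalent:
\begin{enumerate}
\item $K$ is complete pluripolar.
\item $K$ is decomposable.
\item $\cli(\rho\|K)=C(\rho\|K)$ for every state $\rho$ on $\hil\oplus\bC$.
\item $\sli(\rho\|K)=D(\rho\|K)$ for every pure state $\rho$ on $\hil$.
\end{enumerate}
In this case $\e(R\|K)=\E(R\|K)$ and $\e(K\|R)=\E(K\|R)$ for all the exponents and every compact decomposable set $R$, in particular, for every single state.
\end{theorem}
\begin{proof}
The last assertion follows from (ii) by Corollary \ref{cor:exponents}, and it contains (ii)$\Rightarrow$(iii).

(i)$\Rightarrow$(ii): Let $R$ be a set of states on a space containing $\hil$, and let $(r,r')\in\ac(R\|\pr{\phi})$ for all $\phi\in K$. Fix $\ep>0$, and choose $M>r/2$ and $\eta>0$ with $2\eta e^{(r+r')/2}\le\ep$. Let $\bar\rho\in R_n$, and let $\bar\sigma$ and $\Pi$ be as in Corollary \ref{cor:projection}. Put $A:=e^{nr'}\bar\rho$ and $G:=e^{nr}A(e^{nr}I+A)^{-1}$, so that $N(A,e^{nr}Q)=\Tr QG$ for every projection $Q$. We split the sum in \eqref{N def} according to whether the eigenvalue of $\bar\sigma$ is at least $e^{-2nM}$. Since $\bar\sigma\le I$ and its rank is at most $m_n$, we get
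\begin{align}\label{pure proof}
N(A,e^{nr}\bar\sigma)\le\Tr\Pi G+e^{nr}\Tr\bar\sigma(I-\Pi)\le\Tr\Pi G+m_n.
\end{align}

Take a finite $\eta$-net $F\subseteq K$, and let $\kappa_1$ be the largest of the constants that Lemma \ref{lemma:criterion}(iii) assigns to $\ep$ and the alternatives $\pr{\phi}$, $\phi\in F$. Every $\chi\in K_{\eta}$ is of the form $\phi+t\zeta$, with $\phi\in F$, a unit vector $\zeta$, and $0\le t\le2\eta$. Thus $\chi\on=\sum_{\Lambda\subseteq[n]}t^{|\Lambda|}\phi_{\Lambda}$, where $\phi_{\Lambda}$ is the product vector with $\zeta$ on the sites in $\Lambda$ and $\phi$ elsewhere. Hence
\begin{align*}
\|G^{1/2}\chi\on\|\le\sum_{\Lambda}t^{|\Lambda|}N\big(A,e^{nr}\pr{\phi_{\Lambda}}\big)^{1/2}
\le\sqrt{\kappa_1}\,e^{n\ep/2}\big(1+2\eta e^{(r+r')/2}\big)^n\le\sqrt{\kappa_1}\,e^{3n\ep/2}.
\end{align*}
We apply Corollary \ref{cor:projection} to the compression of $G$ to $\hil\on$. Together with \eqref{pure proof}, this gives $N(A,e^{nr}\bar\sigma)\le4\kappa^2\kappa_1m_n^2e^{5n\ep}+m_n$, uniformly in $\bar\rho$ and $\bar\sigma$. As $\ep$ was arbitrary, Lemma \ref{lemma:criterion}(i) yields $(r,r')\in\ac(R\|K)$.

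(iii)$\Rightarrow$(iv): Let $\psi$ be a unit vector. If $\psi\in K$, both sides in (iv) vanish. Otherwise $D(\pr{\psi}\|K)=+\infty$, and there is a $\gamma>0$ with $|\ip{\psi}{\phi}|^2\le e^{-\gamma}$ for all $\phi\in K$. For $t>0$, the state $\rho:=e^{-t}\pr{\psi}\oplus(1-e^{-t})$ has $C(\rho\|K)\ge t+\gamma$. By (iii), $(t+\gamma,t+\gamma)\in\ac(\rho\|K)$. Compressing the tests to $\hil\on$ and using $\rho\ge e^{-t}\pr{\psi}$, we get $(t+\gamma,\gamma)\in\ac(\pr{\psi}\|K)$. Since $t$ was arbitrary, $\sli(\pr{\psi}\|K)=+\infty$.

(iv)$\Rightarrow$(i): We may assume that $K$ does not contain all the pure states. For $l\ge 1$, let $L_l$ be the compact set of unit vectors at distance at least $1/l$ from $K$. For $\psi\in L_l$, the Stein exponent is infinite, so there are an $n$ and a test $T$ with $\ip{\psi\on}{T\psi\on}>1/2$ and $\beta_n(K|T)\le\exp(-n2^{l+1})$. The function
\begin{align*}
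z\mapsto\frac1n\log|\ip{\psi\on}{Tz\on}|
\end{align*}
is plurisubharmonic and has the required homogeneity. It is at most $\log\norm{z}$ everywhere, at most $-2^l$ on $K$, and larger than $-1$ near $\psi$. Cover $L_l$ with finitely many of these neighbourhoods, and let $u_l$ be the maximum of the corresponding functions and $\log\norm{z}-2^l$. Then $-2^l\le u_l\le0$ on the unit sphere, $u_l=-2^l$ on $K$, and $u_l\ge-1$ on $L_l$.

The function $u:=\sum_{l\ge1}2^{-l}u_l$ is the decreasing limit of the plurisubharmonic functions $\sum_{l\le m}2^{-l}u_l+2^{-m}\log\norm{z}$. It is $-\infty$ on $K$, and it is finite at every other unit vector, because such a vector lies in $L_l$ for all large $l$. Hence $u$ is plurisubharmonic, has the required homogeneity, and $\{u=-\infty\}=\bC K$.
\end{proof}

\begin{rem}
If $\bC K$ is the common zero set of finitely many non-constant homogeneous polynomials $g_i$, then we can take $u=\max_i(\deg g_i)^{-1}\log|g_i|$. Hence every complex algebraic set of pure states is decomposable. Besides finite sets, examples are the pure product states of a multipartite system, and the Slater determinants.
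\end{rem}

For a qubit, the condition becomes a classical one.

\begin{cor}
Let $Z\subseteq\bC$ be non-empty and compact, and let $K$ be the set of qubit states given by the vectors $(1,z)$, $z\in Z$. Then $\e(\rho\|K)=\E(\rho\|K)$ holds for all the exponents and all qubit states $\rho$ if and only if $Z$ has zero logarithmic capacity.
\end{cor}
\begin{proof}
By Theorem \ref{thm:pure}, the equalities hold exactly when $K$ is complete pluripolar. In that case $z\mapsto u(1,z)$ is subharmonic and equal to $-\infty$ exactly on $Z$, so $Z$ has zero capacity. Conversely, if $Z$ has zero capacity, then Evans' theorem \cite{Ransford} gives a probability measure $\mu$ on $Z$ such that $\int\log|z-\zeta|\,d\mu(\zeta)=-\infty$ exactly for $z\in Z$. We can then take $u(z_0,z_1):=\int\log|z_1-\zeta z_0|\,d\mu(\zeta)$.
\end{proof}

Up to a unitary, every proper compact subset of the Bloch sphere is of this form. Countable compact sets and sufficiently thin Cantor sets have zero capacity, whereas arcs and the middle-third Cantor set do not \cite{Ransford}.

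\section{Conclusion}

For finite hypotheses, the role of purity in the pure state theorem is only to make the states behave classically where their supports intersect. Weak commutativity expresses exactly this, and it is the weakest condition on a finite hypothesis that guarantees equality in the presence of arbitrary classical side information. For compact sets of pure states, finiteness can be relaxed to complete pluripolarity, and no further.

We have not characterized the finite sets that are decomposable without side information. By Remark \ref{rem:side information}, this class is strictly larger than that of the weakly commuting ones. It would also be interesting to find a common generalization of Theorems \ref{thm:char} and \ref{thm:pure} to compact sets of mixed states, and to treat states of infinite rank, for which the operators $Z_i$ in Lemma \ref{lemma:elimination} need not exist.

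\appendix

\section{Proof of Lemma \ref{lemma:harmonic}}
\label{sec:app}

For the upper bound we compare a Gram matrix with its block diagonal part, as Lee and Lami do in \cite{LL}. The estimate amounts to the known bound of the squared Bures distance by the Bures $\chi^2$-divergence.

\begin{proof}
Replacing $A,B$ with $A+\ep I$, $B+\ep I$, and letting $\ep\searrow0$, we may assume that both operators are invertible. The minimum in $P_e(A,B)$ is attained at a projection $T$. With the Hilbert--Schmidt norm $\norm{\cdot}_2$,
\begin{align*}
P_e(A,B)=\sum_{a,b}\Big(a\norm{Q_b(I-T)P_a}_2^2+b\norm{Q_bTP_a}_2^2\Big)\ge\sum_{a,b}\frac{ab}{a+b}\norm{Q_bP_a}_2^2=N(A,B).
\end{align*}

For the upper bound, let $L:=(A^{1/2}\ \ B^{1/2}):\,\hil\oplus\hil\to\hil$, $G:=L^*L$, and $\Delta:=A\oplus B$. The PSD operator $M:=\Delta^{-1/2}(\Delta^{1/2}G\Delta^{1/2})^{1/2}\Delta^{-1/2}$ satisfies $M\Delta M=G$. Since $L$ is surjective, $\Delta^{1/2}M=UL$ for an isometry $U:\,\hil\to\hil\oplus\hil$. Let $\Pi_1,\Pi_2$ be the projections onto the two summands, and put $T:=U^*\Pi_1U$ and $Y:=M-I$. Then
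\begin{align*}
\Tr A(I-T)+\Tr BT=\|\Pi_2\Delta^{1/2}Y\Pi_1\|_2^2+\|\Pi_1\Delta^{1/2}Y\Pi_2\|_2^2\le\Tr\Delta Y^2=:t.
\end{align*}
Moreover, $\Tr(G-\Delta)Y=\Tr\Delta Y^2(M+I)\ge t$. We write the matrices in a basis of eigenvectors of $A$ and $B$, with eigenvalues $\delta_i$. The Cauchy--Schwarz inequality gives
\begin{align*}
t^2\le\Big(\sum_{i,j}\frac{2|(G-\Delta)_{ij}|^2}{\delta_i+\delta_j}\Big)\Big(\sum_{i,j}\frac{\delta_i+\delta_j}{2}|Y_{ij}|^2\Big)=4N(A,B)\,t.
\end{align*}
Hence $P_e(A,B)\le t\le4N(A,B)$.
\end{proof}

\end{document}
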